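\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{Global convergence of palindromic and alternating pole swapping with one-sided shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A global convergence theorem is proved, in exact arithmetic, for the single-shift pole-swapping
algorithm on unreduced anti-Hessenberg palindromic pencils. No pole or shift may be an eigenvalue;
otherwise the spectrum is unrestricted. Any shifts $\rho_t$ in the open unit disc with
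$\sum(1-|\rho_t|)=\infty$ drive the pencil to block anti-triangular form with the smallest possible
central block. If an anti-triangular form exists and the shifts stay in a fixed smaller disc, the
pencil splits at the center, with backward error $\delta$, within $O(n/\delta^2)$ iterations for odd
order $n$ and $O(n/\delta^3)$ iterations for even $n$. These bounds do not depend on the pencil, and
their orders are attained. If moreover $\lfloor n/2\rfloor$ eigenvalues have modulus at most
$1-\gamma$, then $O(n\gamma^{-1}(n+\log\frac{1}{\gamma\delta}))$ iterations suffice. The alternating
case follows by a Cayley transform.
\end{abstract}

\section{Introduction}

The QZ algorithm \cite{MolSte73} finds the eigenvalues of a pencil by chasing bulges. Camps,
Meerbergen, and Vandebril \cite{CaMeVa19} showed that the same effect, and more, can be had by
swapping the poles of a Hessenberg pencil. Mach, Steel, Vandebril, and Watkins \cite{MSVW} adapted
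this idea to the palindromic and alternating pencils of optimal control, generalizing the structured
algorithms of Kressner, Schr\"oder, and Watkins \cite{KSW}. The main theorem of \cite{MSVW}
identifies one iteration with a step of nested subspace iteration. It does not say whether a
sequence of iterations converges, how long that takes, or what happens when some eigenvalues lie on
the unit circle (the imaginary axis in the alternating case).

Partial answers are known. Local quadratic convergence was proved in \cite{KSW}. The general theory
of Watkins and Elsner \cite{WatEls91} gives convergence when the shifts separate two groups of
eigenvalues, with constants that depend on the matrix. Parlett \cite{Par68} determined exactly when
the unshifted Hessenberg QR algorithm converges, allowing eigenvalues of equal modulus. Banks,
Garza-Vargas, and Srivastava \cite{BGVS} obtained rapid global convergence of the unstructured QR
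algorithm from specially designed shifts, at a cost that depends on the eigenvector condition number.
Their polynomial steps are not available here, since the structure forces the function that drives
the iteration to have constant modulus on the circle.

In this paper we show that no special strategy is needed. Under the genericity assumption of
\cite{MSVW}, it is enough to keep the shifts on one side of the circle and not let them approach it
too quickly. The iteration then splits off everything that any congruence could split off, including
pairs taken from Jordan blocks on the circle. For pencils that have an anti-triangular form, and
shifts bounded away from the circle, we bound the number of iterations in terms of the order and the
tolerance alone, and we show that the bound is sharp up to a constant factor. When a spectral gap
exists, the dependence on the tolerance becomes logarithmic, still without any condition number.
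These results are Theorems~\ref{thm:main} and~\ref{thm:slow}.

The proof uses two existing ideas. The first comes from Riccati equations with semidefinite
coefficients. There, subspace iteration with Cayley transforms is a form of the ADI iteration
\cite{LinSim15,RADI}, the iterates are monotone \cite{RADI}, and for stable systems they converge
under a non-Blaschke condition on the shifts \cite{MOR16}. We find coordinates in which pole swapping
is monotone with no definiteness or stability hypothesis. The second idea is to measure a monotone
path of Lagrangian subspaces by a total angle, as in symplectic Sturm theory \cite{Arn85}. We show
that each swap in the middle of the pencil uses up a definite share of this angle.

We work in exact complex arithmetic, and no entry is set to zero during the run. Our subject is the
structured part of the computation. The block that is split off is an ordinary Hessenberg pencil of
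at most half the order, which can be handed to any unstructured solver.

\section{Basic definitions and facts}\label{sec:basic}

Let $A\in\mathbb{C}^{n\times n}$, $n\geq3$, be \emph{anti-Hessenberg}, that is, $a_{ij}=0$ for
$i+j<n$. All norms are 2-norms unless stated otherwise, and we scale so that $\|A\|=1$. We study the
\emph{palindromic} pencil $L(z)=A-zA^*$, with the convention $L(\infty)=A^*$.

This covers the \emph{alternating} pencils $A_{\rm h}-\lambda A_{\rm s}$ as well, where $A_{\rm h}$
is Hermitian and $A_{\rm s}$ is skew-Hermitian. Indeed $A=A_{\rm h}+A_{\rm s}$ gives
$L(z)=(1-z)(A_{\rm h}-\lambda A_{\rm s})$ with $\lambda=(z+1)/(z-1)$. The algorithm performs the same
congruences on both pencils, and the unit disc corresponds to the left half plane.

For $j=1,\ldots,n-1$, the $j$th \emph{pole} and its \emph{size} are
\[
\sigma_j=a_{n-j,j}/\overline{a}_{j,n-j},\qquad
\nu_j=\nu_j(A)=\max\{|a_{n-j,j}|,|a_{j,n-j}|\}.
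\]
Thus $\sigma_{n-j}=1/\overline{\sigma}_j$ and $\nu_{n-j}=\nu_j$. If $\nu_j=0$ for some $j\leq n/2$,
then
\begin{equation}\label{eq:split}
A=\begin{bmatrix}0&0&A_{13}\\0&A_{22}&A_{23}\\A_{31}&A_{32}&A_{33}\end{bmatrix},
\end{equation}
with a central block $A_{22}$ of order $n-2j$. The eigenvalues are those of $A_{22}-zA_{22}^*$,
those of the unstructured pencil $A_{31}-zA_{13}^*$, and the reflections of the latter in the unit
circle. If $\nu_j\leq\delta$, the form (\ref{eq:split}) is reached by a perturbation of $A$ of norm
at most $\delta$.

\medskip
\noindent\emph{Standing assumption} (as in \cite{MSVW}). All $\nu_j$ are positive, and $L(z)$ is
nonsingular whenever $z$ is a pole or a shift.
\medskip

Let $\cE_j$ be the span of $e_1,\ldots,e_j$ and let $\cF_j=\cE_{n-j}^{\perp}$. The zero pattern and
the standing assumption give
\begin{equation}\label{eq:flags}
L(\sigma_j)\cE_j=\cF_j,\qquad A\cE_j+A^*\cE_j=\cF_{j+1},\qquad j=1,\ldots,n-1.
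\end{equation}

\subsection*{Hermitian form of the problem}
Multiplying $A$ by a unimodular constant rotates the eigenvalues, poles, and shifts together and
changes no sizes. In the proof of Theorem~\ref{thm:main} we may therefore assume that $1$ is neither
an eigenvalue nor a pole. Put
\[
K=\frac{A-A^*}{2i},\qquad H=K^{-1}\frac{A+A^*}{2},\qquad \mu(z)=-i\,\frac{1+z}{1-z}.
\]
Then $K$ and $KH$ are Hermitian, and for $z\neq1$ the matrix $L(z)$ is a nonzero multiple of
$K(H-\mu(z))$. The map $\mu$ sends the disc to the lower half plane, and
$\mu(1/\overline z)=\overline{\mu(z)}$.

An eigenvalue $\lambda$ is not a pole, so the leading principal submatrix of $L(\lambda)$ of order
$n-1$ is nonsingular. Hence $H$ is nonderogatory. Its characteristic polynomial $\chi$ is real.
Writing $f^{\#}(z)=\overline{f(\overline z)}$, we can factor
\[
\chi=\chi_0\,g\,g^{\#},\qquad s=\deg\chi_0,\qquad k=\deg g=(n-s)/2,
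\]
where $\chi_0$ is monic with simple real roots. Thus \emph{$s$ is the number of distinct eigenvalues
of $L$ on the unit circle that have odd algebraic multiplicity}.

A subspace is \emph{$G$-neutral} if $x^*Gy=0$ for all $x,y$ in it. ``Invariant'' means invariant
under $H$. The following facts are of a familiar kind \cite{GLR05,Wat07}.

\begin{lemma}\label{lem:inv}
{\rm (i)} The invariant $K$-neutral subspaces are the spaces $\ker f(H)$ for which $ff^{\#}$ divides
$\chi$. Their largest dimension is $k$.

{\rm (ii)} Every invariant subspace $\cT$ of dimension $n-j$ is complementary to $\cE_j$.
\end{lemma}

\begin{proof}
(i) As $H$ is nonderogatory, its invariant subspaces are the spaces
$\ker f(H)=\range\,(\chi/f)(H)$, of dimension $\deg f$, where $f$ divides $\chi$. The $K$-orthogonal
complement of $\ker f(H)$ is $\range f^{\#}(H)=\ker(\chi/f^{\#})(H)$. It contains $\ker f(H)$ exactly
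when $ff^{\#}$ divides $\chi$. The real roots of $ff^{\#}$ have even multiplicity, so
$\deg f\leq k$, with equality for $f=g$.

(ii) By (\ref{eq:flags}), $r_i=\dim(\cE_i+\cT)$ equals $\dim(\cF_i+K\cT)$. If $r_i=r_{i-1}$ and
$i<n$, then $\cE_i\subseteq\cE_{i-1}+\cT$. Hence $\cF_{i+1}\subseteq\cF_i+K\cT$ and $r_{i+1}=r_i$. So
$r_i$ rises by one at each step until it stops for good. Since $r_0=n-j$ and $r_n=n$, we get $r_j=n$.
\end{proof}

In (\ref{eq:split}) the space $\cE_j$ is invariant and $K$-neutral. Therefore \emph{no congruence can
produce a central block of order less than $s$}. An anti-triangular form exists precisely when
$s\leq1$; compare \cite{MMMM09}.

\section{The basic algorithm and its middle move}\label{sec:alg}

Put
\[
m=\lfloor n/2\rfloor,\qquad \ell=\lfloor (n-1)/2\rfloor,\qquad d=n-2\ell+1,
\]
so $d=2$ for odd $n$ and $d=3$ for even $n$. The algorithm of \cite{MSVW} is made of three kinds of
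unitary congruence, each of which keeps $A$ anti-Hessenberg. A move of type~I acts on the indices
$n-1,n$ and replaces $\sigma_1$ by a prescribed value. A move of type~II, for $j<\ell$, acts on
$j,j+1$ and on $n-j-1,n-j$, and exchanges $\sigma_j$ with $\sigma_{j+1}$. In both cases the poles at
the other end follow by symmetry. The \emph{middle move} (type IIo or IIe) acts on the $d$ indices
$\ell,\ldots,n-\ell$ and exchanges $\sigma_\ell$ with $\sigma_{n-\ell}$, provided
$|\sigma_\ell|\neq1$.

An \emph{iteration} with shift $\rho$, $|\rho|<1$, inserts $\rho$ as the first pole and swaps it to
position $\ell$. The middle move exchanges it with $\tilde\rho=1/\overline\rho$. Then $\tilde\rho$ is
swapped back to position~$1$ and replaced by the original $\sigma_1$. We always use this version, in
which all poles are restored. It costs $O(n^2)$ operations.

The sizes stay positive. For the swaps this holds because they are equivalences of the regular
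leading subpencil of order $n-1$. For type~I it holds because $Ae_1$ and $A^*e_1$ are independent,
by (\ref{eq:flags}). Note also that \emph{only the middle move alters $\cE_\ell$ and $\cE_m$}.

\subsection*{The middle move}
Consider the moment just before the middle move. We call the values of
$\nu_\ell,\ldots,\nu_{n-\ell}$ at this moment the \emph{central sizes} of the iteration. Let
$M=L(\rho)$, and let $B$ be its principal submatrix on the indices $\ell,\ldots,n-\ell$. Since
$\sigma_\ell=\rho$,
\begin{equation}\label{eq:B}
B=\begin{bmatrix}0&b\\0&*\end{bmatrix}\quad\mbox{or}\quad
B=\begin{bmatrix}0&0&b\\0&b_0&*\\0&*&*\end{bmatrix},\qquad
\begin{array}{l}|b|=(1-|\rho|^2)\nu_\ell,\\[2pt] |b_0|\geq(1-|\rho|)\nu_m.\end{array}
\end{equation}
Let $u_1,\ldots,u_d$ be the columns of the $d\times d$ unitary matrix of the move. Afterwards the
$\ell$th pole is $\tilde\rho$, and $L(\tilde\rho)$ is a multiple of $M^*$. Hence
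\begin{equation}\label{eq:u1}
B^*u_1=0.
\end{equation}

\subsection*{One iteration}
The matrix $\Phi=M^{-*}M$ is a multiple of $L(\tilde\rho)^{-1}L(\rho)$. It satisfies $\Phi^*M\Phi=M$,
and hence $\Phi^*L(z)\Phi=L(z)$ for all $z$. Here is the theorem of \cite[\S5]{MSVW}. As its proof is
only sketched there, we include one.

\begin{theorem}[Mach, Steel, Vandebril, and Watkins]\label{thm:step}
If one iteration takes $A$ to $Q^*AQ$, then $Q\cE_j=\Phi\cE_j$ for $j=1,\ldots,n-1$.
\end{theorem}

\begin{proof}
Follow the spaces $\cE_j$ and $\cF_j$ in fixed coordinates. By (\ref{eq:flags}), a move that fixes
$\cF_j$ and changes the $j$th pole from $\sigma$ to $\sigma'$ multiplies $\cE_j$ by
$L(\sigma')^{-1}L(\sigma)$. For $j<\ell$ the space $\cE_j$ is altered by two such moves,
$\rho\to\sigma_{j+1}$ and $\sigma_{j+1}\to\tilde\rho$. For $j=\ell$ it is altered by one,
$\rho\to\tilde\rho$. This settles $j\leq\ell$. It also settles $j\geq n-\ell$, because
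$\cE_{n-j}=(L(\sigma_j)\cE_j)^\perp$ before and after the iteration and
$\Phi^*L(\sigma_j)\Phi=L(\sigma_j)$.

There remains $j=m$ for even $n$. At the middle move, $M$ maps the old $\cE_m$ onto the span of
$\cF_\ell$ and $Be_2$, while $M^*$ maps the new one onto the span of $\cF_\ell$ and $B^*u_2$. Here
3-vectors are padded with zeros. By (\ref{eq:B}), (\ref{eq:u1}), and the zero pattern, both $Be_2$
and $B^*u_2$ are orthogonal to $e_1$ and $u_1$. These last two vectors are independent, since
$B^*e_1\neq0$. So the two images coincide.
\end{proof}

\section{Coordinates in which the iteration is monotone}\label{sec:mono}

Now run the algorithm with shifts $\rho_1,\rho_2,\ldots$ in the open unit disc. Let $A_t=Q_t^*AQ_t$
be the matrix after $t$ iterations. Assume $k\geq1$ and put $\cX_t=Q_t\cE_k$. By
Theorem~\ref{thm:step},
\begin{equation}\label{eq:iter}
\cX_t=\Phi_t\cX_{t-1},\qquad \Phi_t=(H-\overline\mu_t)^{-1}(H-\mu_t),\qquad \mu_t=\mu(\rho_t).
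\end{equation}

\subsection*{A form of rank $2k$}
Let $\tau_j=\mu(\sigma_j)$, so that $\tau_{n-j}=\overline\tau_j$, and define
\[
G_0=K(H-\tau_k)\quad\mbox{if }s=0,\qquad
G_0=K\prod_{j=k+1}^{n-k-1}(H-\tau_j)^{-1}\quad\mbox{if }s\geq1.
\]
The matrix $G_0$ is nonsingular, and $G_0$ and $G_0H$ are Hermitian. Consequently
$\Phi_t^*G_0f(H)\Phi_t=G_0f(H)$ for every polynomial $f$. We claim that
\begin{equation}\label{eq:neutral}
\cX_t\mbox{ is $G_0f(H)$-neutral whenever }\deg f\leq s.
\end{equation}
It suffices to show that $G_0f(H)\cE_k\subseteq\cF_{n-k}=\cE_k^\perp$. For $s=0$ this is
(\ref{eq:flags}). For $s\geq1$ write $f$ as a product of $s$ polynomials $f_i$ of degree at most one.
By (\ref{eq:flags}), $(H-\tau_{j+1})^{-1}f_i(H)$ maps $\cE_j$ into $\cE_{j+1}$. The first $s-1$
factors thus carry $\cE_k$ into $\cE_{n-k-1}$, and $Kf_s(H)$ carries this into $\cF_{n-k}$.

Now let
\[
G=G_0\chi_0(H),\qquad \cT=\ker(\chi_0g)(H)=\range g^{\#}(H).
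\]
Then $G$ is Hermitian of rank $2k$, and every $\cX_t$ is $G$-neutral. The invariant subspace $\cT$
has dimension $n-k$. It is $G$-neutral too, since $(g^{\#}(H)x)^*Gy=x^*G_0(\chi_0g)(H)y=0$ for
$y\in\cT$.

The space $\cE_k+H\cE_k=K^{-1}\cF_{k+1}$ has dimension $k+1$, so $Hx\in\cE_k$ for all $x$ in a
hyperplane of $\cE_k$. Hence the Hermitian form $GH$ has rank at most one on $\cE_k$. After changing
the sign of $G_0$ if necessary, \emph{$GH$ is positive semidefinite on $\cE_k$}. This consequence of
the anti-Hessenberg form replaces the definiteness hypotheses of Riccati theory.

\subsection*{The coordinates}
Since $G$ has rank $2k$ and a neutral subspace of dimension $n-k$, it has $k$ positive and $k$
negative eigenvalues. Its spectral decomposition gives $G=F_+^*F_+-F_-^*F_-$, with
$F_\pm\in\mathbb{C}^{k\times n}$ and $\|F_+^*F_++F_-^*F_-\|=\|G\|$. On $\cT$ we have
$\|F_+x\|=\|F_-x\|$. After multiplying $F_-$ by a unitary matrix we may assume $F_-=-F_+$ on $\cT$.
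Put
\[
\Pi=\begin{bmatrix}\Pi_1\\ \Pi_2\end{bmatrix}
=\frac{1}{\sqrt2}\begin{bmatrix}F_++F_-\\ i(F_+-F_-)\end{bmatrix},\qquad
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
Then
\begin{equation}\label{eq:Pi}
\Pi^*J\Pi=iG,\qquad \|\Pi\|^2=\|G\|.
\end{equation}
In particular $\Pi$ has full row rank, $\ker\Pi=\ker\chi_0(H)$, and $\ker\Pi_1=\cT$. Both kernels are
invariant, so there are matrices $\hat H$ and $\Lambda$ with $\Pi H=\hat H\Pi$ and
$\Pi_1H=\Lambda\Pi_1$. Their eigenvalues are eigenvalues of $H$.

By Lemma~\ref{lem:inv}(ii) and (\ref{eq:iter}), $\cX_t$ is complementary to every invariant subspace
of dimension $n-k$, and in particular to $\cT$. So it has a unique basis matrix $X_t$ with
$\Pi_1X_t=I$. Let $Z_t=\Pi_2X_t$. By (\ref{eq:Pi}), $iX_a^*GX_b=Z_b-Z_a^*$. Taking $a=b$ shows that
$Z_t$ is Hermitian.

\begin{lemma}\label{lem:mono}
Let $\Pi_1X=I$ and $X^*GX=0$, and put $Z=\Pi_2X$ and $C=X^*GHX$. Suppose $\im\mu<0$ and $\mu$ is not
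an eigenvalue of $H$. Put
\[
R=(\Lambda-\mu)^{-1}(\Lambda-\overline\mu),\qquad X'=(H-\overline\mu)^{-1}(H-\mu)XR.
\]
Then $\Pi_1X'=I$, $X'^*GX'=0$, and the corresponding matrices $Z'$ and $C'$ satisfy
\[
C'=R^*CR,\qquad Z'-Z=\frac{(R-I)^*C(R-I)}{2|\im\mu|}.
\]
In particular $X_t^*GHX_t\succeq0$ for all $t$, and $Z_0\preceq Z_1\preceq Z_2\preceq\cdots$.
\end{lemma}

\begin{proof}
The relation $\Pi_1X'=I$ follows from $\Pi_1H=\Lambda\Pi_1$. The relations $X'^*GX'=0$ and $C'=R^*CR$
follow from the invariance of the forms $G$ and $GH$.

Let $P=G(H-\mu)$. Then $P^*X'=PXR$, so $X^*P^*X'=CR$ and $X'^*PX=R^*C$. The columns of $X'-X$ lie in
$\cT$, which is invariant and $G$-neutral. Hence
\[
0=(X'-X)^*P(X'-X)=R^*CR-R^*C-X^*PX'+C.
\]
It follows that $X^*(P-P^*)X'=(R-I)^*C(R-I)$. Since $P-P^*=2|\im\mu|\,iG$, the left side equals
$2|\im\mu|(Z'-Z)$. The last assertion follows by induction, starting from $X_0^*GHX_0\succeq0$.
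\end{proof}

\subsection*{The path has finite length}
For subspaces of equal dimension, let $\gap$ denote the norm of the difference of their orthogonal
projectors. It equals the largest distance from a unit vector of either space to the other space.
Put
\[
\cY_t=\Pi\cX_t=\range\begin{bmatrix}I\\Z_t\end{bmatrix},\qquad \theta_t=\gap(\cY_{t-1},\cY_t).
\]

\begin{lemma}\label{lem:length}
We have $\theta_t\leq\tr\arctan Z_t-\tr\arctan Z_{t-1}$, and hence $\sum_t\theta_t\leq\pi k$.
Moreover $|x^*Gx'|\leq\|G\|\,\theta_t$ for all unit vectors $x\in\cX_{t-1}$ and $x'\in\cX_t$.
\end{lemma}

\begin{proof}
If $\cY$ is the graph of a Hermitian matrix, then $\cY^\perp=J\cY$. Together with (\ref{eq:Pi}) this
gives the last assertion. It also shows that the gap between the graphs of Hermitian $Z$ and $Z'$ is
\[
\|(I+Z^2)^{-1/2}(Z'-Z)(I+Z'^2)^{-1/2}\|.
\]
Let $Z(\tau)=Z_{t-1}+\tau(Z_t-Z_{t-1})$, and apply the triangle inequality on finer and finer
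partitions of $[0,1]$. The norm of a positive semidefinite matrix is at most its trace, so
\[
\theta_t\leq\int_0^1\tr\big((I+Z(\tau)^2)^{-1}(Z_t-Z_{t-1})\big)\,d\tau
=\tr\arctan Z_t-\tr\arctan Z_{t-1}.
\]
The sum telescopes, and $|\tr\arctan Z|<\pi k/2$.
\end{proof}

\section{A global convergence theorem}\label{sec:main}

Three more symbols are needed. Let
\[
w_t=\frac{1-|\rho_t|}{1+|\rho_t|},
\]
and let $\eta_t$ be the product of the $d$ central sizes of iteration $t$. For $0<\delta<1$, let
$N(\delta)$ be the number of iterations, in the whole run, in which every central size exceeds
$\delta$. In any other iteration we may stop at the middle move and split the pencil as in
(\ref{eq:split}), with backward error at most $\delta$ and a central block of order at most two. This
happens at iteration $N(\delta)+1$ at the latest.

\begin{theorem}\label{thm:main}
Under the standing assumption, run the basic algorithm with shifts $|\rho_t|<1$, chosen in any way.

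{\rm (a)} If $k\geq1$ and $\sum_t w_t=\infty$, then $\nu_k(A_t)\to0$. For $k<j<n-k$ the sizes
$\nu_j(A_t)$ are bounded below by a positive constant that depends only on $A$.

{\rm (b)} If $s\leq1$, then
\[
\sum_{t\geq1}w_t^d\,\eta_t\leq\pi n.
\]
In particular, if $w_t\geq w>0$ for all $t$, then $N(\delta)\leq\pi n/(w\delta)^d$.

{\rm (c)} Suppose that $m$ eigenvalues, counted with multiplicity, have modulus at most $1-\gamma$,
where $0<\gamma\leq1$, and that $w_t\geq w>0$ for all $t$. Then
\[
N(\delta)\leq m\left(2+\frac{4}{w\gamma}\,\ln\frac{32\,m\,3^m}{\gamma\,(w\delta)^d}\right).
\]
\end{theorem}

Part (a) says that the central block shrinks to order $s$, the least possible. For a constant shift
this is close to Parlett's theorem \cite{Par68}, but here the shifts need not converge or even stay
away from the circle. Part (b) allows Jordan blocks on the circle, and its right side depends only on
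$n$. We prove (a) and (b) now and (c) in Section~\ref{sec:log}.

\begin{proof}
(a) The unitary matrices $Q$ for which $Q^*AQ$ is anti-Hessenberg form a compact set. By
Lemma~\ref{lem:inv}(i), $\nu_j(Q^*AQ)$ does not vanish on it when $k<j<n-k$. This proves the second
assertion.

For the first, let $\res(\cY)$ be the largest distance from $\hat Hy$ to $\cY$ over unit vectors
$y\in\cY$. Fix $t$, and write $\mu=\mu_t$ and $\kappa=\|\hat H\|+|\mu|$. By (\ref{eq:iter}) we can
define the $k$-dimensional space
\[
\cV=(\hat H-\mu)\cY_{t-1}=(\hat H-\overline\mu)\cY_t.
\]
Let $y\in\cY_{t-1}$ be a unit vector and $y'$ its orthogonal projection onto $\cY_t$. In the identity
\[
(\overline\mu-\mu)y=\big[(\hat H-\mu)y-(\hat H-\overline\mu)y'\big]-(\hat H-\overline\mu)(y-y')
\]
the bracket lies in $\cV$. So $\gap(\cY_{t-1},\cV)\leq\kappa\theta_t/(2|\im\mu|)$. Applying this to
the vector $(\hat H-\mu)y\in\cV$ gives $\res(\cY_{t-1})\leq\kappa^2\theta_t/(2|\im\mu|)$. Also
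\[
\frac{|\im\mu|}{\kappa^2}=\frac{1-|\rho_t|^2}{(\|\hat H\|\,|1-\rho_t|+|1+\rho_t|)^2}
\geq\frac{w_t}{(1+\|\hat H\|)^2}.
\]
Lemma~\ref{lem:length} now shows that $\sum_tw_t\res(\cY_{t-1})<\infty$. The same lemma shows that
$(\cY_t)$ is a Cauchy sequence, so $\res(\cY_t)$ has a limit. Since $\sum w_t=\infty$, the limit is
zero. By (\ref{eq:Pi}), for unit vectors $x,x'\in\cX_t$,
\begin{equation}\label{eq:small}
|x^*GHx'|\leq\|G\|\res(\cY_t)\to0.
\end{equation}

Let $Q$ be any limit point of $(Q_t)$, and let $\cX=Q\cE_k$. By (\ref{eq:neutral}) and
(\ref{eq:small}), $\cX$ is $G_0f(H)$-neutral when $\deg f\leq s$ and when $f(z)=z\chi_0(z)$. Hence it
is so whenever $\deg f\leq s+1$. Put $\cV_j=\cX+H\cX+\cdots+H^j\cX$. Then $\cV_{s+1}$ is
$G_0$-orthogonal to $\cX$, so its dimension is at most $n-k=k+s$. The chain
$\cV_0\subseteq\cdots\subseteq\cV_{s+1}$ therefore cannot be strictly increasing, and $\cV_{s+1}$ is
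invariant.

Being invariant and $G_0$-orthogonal to $\cX$, the space $\cV_{s+1}$ is $G_0$-orthogonal to every
$H^j\cX$, and thus to itself. Since $K^{-1}G_0$ maps it onto itself, it is $K$-neutral. By
Lemma~\ref{lem:inv}(i) its dimension is at most $k$. So $\cX=\cV_{s+1}$ is invariant.

Passing to the limit in (\ref{eq:flags}) gives $L(\sigma_k)\cX=Q\cF_k$. By invariance,
$L(z)\cX\subseteq K\cX=L(\sigma_k)\cX$ for every $z$. This says that $\nu_k(Q^*AQ)=0$. As $Q$ was an
arbitrary limit point, $\nu_k(A_t)\to0$.

(b) If $s\leq1$, then $k=m$, and $G$ is a nonzero multiple of $L(\zeta)$ for some $\zeta$ on the unit
circle. Indeed $\zeta$ is the pole $\sigma_m$ if $s=0$, and it is the unimodular eigenvalue of odd
multiplicity if $s=1$. Since $\|L(\zeta)\|\leq2$, Lemma~\ref{lem:length} gives
\begin{equation}\label{eq:pair}
|x^*L(\zeta)x'|\leq2\theta_t\qquad\mbox{for unit }x\in\cX_{t-1},\ x'\in\cX_t.
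\end{equation}

We evaluate this in the coordinates of the middle move of iteration $t$, with $\rho=\rho_t$. No other
move alters $\cE_m$, so we may take for $x$ and $x'$ the $d$-vectors $e_1$ and $u_1$, padded with
zeros. Let $\omega$ be the last component of $u_1$. By (\ref{eq:B}) and (\ref{eq:u1}),
$x^*Mx'=b\omega$ and $x^*M^*x'=0$. The identity
\[
(1-|\rho|^2)L(\zeta)=(1-\zeta\overline\rho)M+(\rho-\zeta)M^*
\]
then yields $|x^*L(\zeta)x'|\geq(1-|\rho|)\nu_\ell|\omega|$.

Let $B_1$ consist of the last $d-1$ columns of $B$, and let $B_2$ consist of the first $d-1$ rows of
$B_1$. Then $|\det B_2|$ is $|b|$ or $|bb_0|$, which is nonzero. The unit vector $u_1$ is orthogonal
to the range of $B_1$, and $\|B_1\|\leq1+|\rho|$. By Cramer's rule and the Cauchy--Binet formula,
\[
|\omega|=\frac{|\det B_2|}{\det(B_1^*B_1)^{1/2}}\geq(1-|\rho|)\,\nu_\ell\,(w_t\nu_m)^{d-2}.
\]
Since $\eta_t=\nu_\ell^2\nu_m^{d-2}$ and $1-|\rho|\geq w_t$, (\ref{eq:pair}) implies
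\begin{equation}\label{eq:local}
w_t^d\,\eta_t\leq2\theta_t.
\end{equation}
Sum over $t$ and use Lemma~\ref{lem:length}.
\end{proof}

\subsection*{Two consequences}
First, any shifting rule, such as the Wilkinson shift used in \cite{MSVW}, can be made globally
convergent in the sense of (a). If the proposed $\rho_t$ lies outside the disc, use $\tilde\rho_t$
instead. Then reduce its modulus, if necessary, to $1-1/(t+1)$. The theorem applies as long as no
shift is exactly an eigenvalue. Some restriction of this kind is needed, since an iteration with
shift $\tilde\rho$ undoes one with shift $\rho$.

Second, the power of $1/\delta$ in (b) need not be paid in exact arithmetic operations. Let
$s\leq1$, fix a shift with $|\rho|\leq1/2$, and draw $t$ uniformly from
$1,\ldots,\lceil2\pi n(3/\delta)^d\rceil$. By (b), iteration $t$ has a central size at most $\delta$
with probability at least $1/2$. By Theorem~\ref{thm:step}, $Q_{t-1}$ is the unitary factor in the QR
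decomposition of $\Phi^{t-1}$, up to a diagonal unitary matrix that affects no sizes. Repeated
squaring therefore reaches a splitting in $O(n^3\log(n/\delta))$ expected operations, square roots
included. We make no claim about the numerical stability of this shortcut.

\section{Justification of the logarithmic bound}\label{sec:log}

We now prove Theorem~\ref{thm:main}(c). Let $\lambda_1,\ldots,\lambda_m$ be the eigenvalues of
modulus at most $1-\gamma$. Their reflections are $m$ further eigenvalues, so $s\leq1$ and $k=m$. In
Section~\ref{sec:mono} choose $g$ to have the roots $\mu(\lambda_j)$. Then $\cU=\ker g^{\#}(H)$ is
invariant, complementary to $\cT$, and $G$-neutral by Lemma~\ref{lem:inv}(i). Let $X_\infty$ be its
basis matrix with $\Pi_1X_\infty=I$, so that $HX_\infty=X_\infty\Lambda$. The matrix
$Z_\infty=\Pi_2X_\infty$ is Hermitian. Define
\[
W_t=Z_\infty-Z_t=iX_t^*GX_\infty.
\]

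The step of Lemma~\ref{lem:mono} leaves $X_\infty$ unchanged. Applied to $X_t$ with any admissible
$\mu$, it therefore takes $W_t$ to $R^*W_tR$, and the lemma gives
\begin{equation}\label{eq:stein}
R^*W_tR\preceq W_t.
\end{equation}
The eigenvalues of $\Lambda$ lie in the upper half plane, so $R^j\to0$, and (\ref{eq:stein}) implies
$W_t\succeq0$. If $W_tu=0$, then $X_tu$ lies in $\cU+\ker\Pi$. This space is invariant and has
dimension $n-k$, so $u=0$. Thus $W_t$ is positive definite.

\subsection*{Decay of $W_t$}
Let $b_a(z)=(z-a)/(1-\overline az)$ and $T=(\Lambda+i)^{-1}(\Lambda-i)$. The eigenvalues of $T$ are
the $\overline\lambda_j$, and the matrix $R$ belonging to a shift $\rho$ is a unimodular multiple of
$b_{\overline\rho}(T)$. Fix $t$ and give $\mathbb{C}^m$ the norm $(u^*W_tu)^{1/2}$. Letting
$\mu\to-i$ in (\ref{eq:stein}) shows that $T$ is a contraction in this norm.

We use a standard resolvent estimate for contractions. The function
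$\Theta=\prod_jb_{\overline\lambda_j}$ annihilates $T$. Let $|z|=1-\gamma/2$. Then
$|b_{\overline\lambda_j}(z)|\geq(|z|-|\lambda_j|)/(1-|z\lambda_j|)\geq1/3$. Von Neumann's inequality
says that $\|f(T)\|\leq\max_{|\xi|=1}|f(\xi)|$ for $f$ analytic on the closed disc. Applied to
$f(\xi)=(\Theta(z)-\Theta(\xi))/(z-\xi)$, it gives
\[
\|(z-T)^{-1}\|\leq4\cdot3^m/\gamma.
\]
On the same circle, each shift $\rho$ satisfies
\[
1-|b_{\overline\rho}(z)|^2=\frac{(1-|z|^2)(1-|\rho|^2)}{|1-\rho z|^2}\geq\frac{w\gamma}{2}.
\]
By Cauchy's formula, a product of $h$ of the matrices $R$ has norm at most
$4\cdot3^m\gamma^{-1}e^{-hw\gamma/4}$. Put
\[
\epsilon=\frac{(w\delta)^d}{4},\qquad
h=\left\lceil\frac{4}{w\gamma}\ln\frac{8m3^m}{\gamma\epsilon}\right\rceil.
\]
Then, for every $t$,
\begin{equation}\label{eq:decay}
W_{t+h}\preceq\left(\frac{\epsilon}{2m}\right)^2W_t.
\end{equation}

\subsection*{Counting the iterations}
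We have no bound on $W_0$ or $Z_\infty$, so (\ref{eq:decay}) alone is not enough. We add to the angle
of Lemma~\ref{lem:length} its mirror image and define
\[
\Psi(W)=\tr\arctan(W-Z_\infty)+\tr\arctan(W+Z_\infty).
\]
Both terms are monotone in $W$, and $\arctan Z_t=-\arctan(W_t-Z_\infty)$. Hence
\begin{equation}\label{eq:drop}
\theta_t\leq\Psi(W_{t-1})-\Psi(W_t).
\end{equation}

Let $W$ be positive definite, and let $\xi_1,\ldots,\xi_m$ be the eigenvalues of
$W^{1/2}(I-iZ_\infty)^{-1}W^{1/2}$. This matrix has positive definite Hermitian part, so
$\re\xi_j>0$. For $\tau\geq0$,
\[
\det\big(I+i(\tau W-Z_\infty)\big)\det\big(I+i(\tau W+Z_\infty)\big)
=\det(I+Z_\infty^2)\prod_j(1+i\tau\xi_j)(1+i\tau\overline\xi_j).
\]
Following the arguments continuously from $\tau=0$, we find for $\tau>0$ that
\[
\Psi(\tau W)=\sum_{j=1}^m\psi_j(\tau),\qquad
\psi_j(\tau)=\arg\big(1-\tau^2|\xi_j|^2+2i\tau\re\xi_j\big)\in(0,\pi).
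\]
Put $x=\tau|\xi_j|$ and compare with $\arg(1+ix)^2=2\arctan x$. This gives $\psi_j(\tau)\leq2x$ if
$x\leq1$, and $\psi_j(\tau)\geq\pi-2/x$ if $x\geq1$.

Suppose $\Psi(W)\leq p\pi-\epsilon$ for an integer $p$ with $1\leq p\leq m$. Then at most $p-1$ of the
numbers $\psi_j(1)$ exceed $\pi-\epsilon/m$. For each of the others $|\xi_j|\leq2m/\epsilon$, and so
$\psi_j(\tau)\leq\epsilon/m$ at $\tau=(\epsilon/2m)^2$. With (\ref{eq:decay}) this proves
\begin{equation}\label{eq:stairs}
\Psi(W_t)\leq p\pi-\epsilon\quad\Longrightarrow\quad\Psi(W_{t+h})\leq(p-1)\pi+\epsilon.
\end{equation}

Associate with iteration $t$ the interval $[\Psi(W_t),\Psi(W_{t-1})]\subseteq[0,m\pi]$. If the
iteration is counted by $N(\delta)$, its interval has length greater than $2\epsilon$, by
(\ref{eq:local}) and (\ref{eq:drop}). It therefore meets one of the $m$ open intervals
$((p-1)\pi+\epsilon,\,p\pi-\epsilon)$. If iteration $t$ is the first to meet a given one, then by
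(\ref{eq:stairs}) no iteration after $t+h$ meets it. So $N(\delta)\leq m(h+1)$, and
Theorem~\ref{thm:main}(c) follows.

Remark: Accurate shifts remove the factor $1/(w\gamma)$. Suppose we cycle through $m$ shifts with
$|b_{\lambda_j}(\rho_j)|\leq1/(4m)$. Up to a unimodular factor,
$b_{\overline\rho_j}=b_a\circ b_{\overline\lambda_j}$ with $|a|\leq1/(4m)$, and
$|b_a(z)-z|\leq2|a|$ on the disc. The product over a cycle is thus within $1/2$ of a unimodular
multiple of $\Theta$. Von Neumann's inequality gives $W_{t+m}\preceq W_t/4$. So (\ref{eq:decay})
holds with $h=m\lceil\log_2(2m/\epsilon)\rceil$, and $N(\delta)=O(n^2\log\frac{n}{w\delta})$.

\section{Worst-case examples}

For the zero shift, Theorem~\ref{thm:main}(b) gives $N(\delta)\leq\pi n/\delta^d$. Neither the factor
$n$ nor the exponent can be improved, so the difference between odd and even order is real.

\begin{theorem}\label{thm:slow}
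For every $n\geq3$ and all sufficiently small $\delta>0$ there is a pencil of order $n$ with
$s\leq1$, satisfying the standing assumption for the zero shift, with the following property. If all
shifts are zero, every central size exceeds $\delta$ in each iteration $t\leq n/(512\,\delta^d)$.
\end{theorem}

\begin{proof}
Let $\varepsilon=4\delta$ and $\beta=\varepsilon^d$. All limits are for $\varepsilon\to0$ with $n$
fixed. Fix distinct unimodular numbers $\omega_1,\ldots,\omega_\ell$ with negative real parts, and put
\[
\alpha_j=\omega_j\sqrt{1-\beta},\qquad c_j=\sqrt{2^{j-1}\beta},\qquad j=1,\ldots,\ell.
\]
For even $n$ add $\alpha_m=1-\beta^2$ and $c_m=\sqrt\varepsilon$. Let
$\Delta=\operatorname{diag}(\alpha_1,\ldots,\alpha_m)$ and
\[
A=\begin{bmatrix}0&\Delta^*&0\\I&0&0\\0&0&-1\end{bmatrix},\qquad
X(c)=\begin{bmatrix}I\\V\\c^*\end{bmatrix},\qquad
V_{ij}=\frac{c_i\overline c_j(1-\alpha_j)}{1-\overline\alpha_i\alpha_j}.
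\]
For even $n$ the last coordinate is omitted, here and below. We have $\|A\|=1$. The matrix
$\Phi=A^{-*}A=\operatorname{diag}(\Delta^{-1},\Delta^*,1)$ has distinct eigenvalues, and $s\leq1$.
Direct calculation gives $\Delta^*V+V^*=cc^*$. Hence
\begin{equation}\label{eq:ex}
X(c)^*AX(c)=\begin{cases}0,&n\mbox{ odd},\\cc^*,&n\mbox{ even},\end{cases}
\qquad\mbox{and}\qquad \Phi X(c)\Delta=X(\Delta^*c).
\end{equation}

First we bring $A$ to anti-Hessenberg form. Let $f(z)=\prod_i(1-\alpha_iz)$ and
$f_j(z)=f(z)/(1-\alpha_jz)$. Let $v$ be the vector whose three blocks have the entries
\[
\frac{1}{\overline c_i(1-\alpha_i)f_i(1/\alpha_i)},\qquad
\frac{c_i}{f(\overline\alpha_i)},\qquad \frac{1}{f(1)}.
\]
None is zero, so $v$ is cyclic for $\Phi$. Column $j$ of $X(c)$ is
$\overline c_j(1-\alpha_j)f_j(\Phi)v$. Put
\[
\sigma=(-1)^n,\qquad D=L(\sigma)^{-1}L(-\sigma)=(\Phi-\sigma)^{-1}(\Phi+\sigma),\qquad
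u=(\Phi-\sigma)^{m-1}v.
\]
Then $u$ is cyclic for $D$, and $u,Du,\ldots,D^{m-1}u$ span the range of $X(c)$. One of $L(\pm1)$ is
Hermitian and the other is skew-Hermitian, so $D^*L(\sigma)=-L(\sigma)D$. With (\ref{eq:ex}) this
gives $u^*L(\sigma)D^ju=0$ for $0\leq j\leq n-2$.

Orthonormalize $u,Du,\ldots,D^{n-1}u$ to obtain a unitary matrix $Q$. The nonsingular matrix
$Q^*L(\sigma)Q$ vanishes in positions $i+j\leq n$, and $Q^*DQ$ is unreduced upper Hessenberg. Their
product $Q^*L(-\sigma)Q$ is anti-Hessenberg with nonzero entries in positions $i+j=n$. So $Q^*AQ$ is
anti-Hessenberg, all its poles equal $\sigma$, and the standing assumption holds. This is our
example. We continue to compute in the coordinates of $A$.

After $t$ iterations $\cE_m$ corresponds to the range of $X(c)$, where $c$ now denotes
$(\Delta^*)^t$ times the initial vector. Let $0\leq t\leq\ell/(2\beta)$. All estimates below are
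uniform in such $t$. For small $\beta$ we have $(1-\beta)^t\geq2^{-\ell}$, so some $j\leq\ell$
satisfies $\beta/2\leq|c_j|^2\leq\beta$. Then $|V_{jj}|\leq2$. The vector $c$ and all off-diagonal
entries of $V$ tend to zero. For even $n$ we also have $V_{mm}\to0$ and
$\|c\|^2\sim|c_m|^2\sim\varepsilon$.

For odd $n$ put $x=X(c)e_j$. For even $n$ put $x=X(c)(e_j-(\overline c_j/\overline c_m)e_m)$. In the
even case $\cE_\ell$ consists of the vectors of $\cE_m$ on which the quadratic form of $A$ vanishes.
By (\ref{eq:ex}) these are the vectors $X(c)a$ with $c^*a=0$. Thus in both cases $x\in\cE_\ell$, and
the vector $y$ with blocks $0$, $c$, $1$ is orthogonal to $A\cE_\ell$.

At the middle move of iteration $t+1$ the $\ell$th pole is zero. So $A\cE_\ell=\cF_\ell$ and
$y\in\cE_{n-\ell}$, and the zero pattern gives $|x^*Ay|\leq\nu_\ell\|x\|\|y\|$. Now $x^*Ay$ equals
$(\overline\alpha_j-1)c_j$ for odd $n$ and $(\overline\alpha_j-\alpha_m)c_j$ for even $n$. Hence, for
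small $\varepsilon$,
\[
|x^*Ay|^2\geq\beta/2,\qquad \|x\|^2\leq5+o(1),\qquad \|y\|^2\sim\varepsilon^{d-2},
\]
and $\nu_\ell^2\geq\varepsilon^2/(10+o(1))>\delta^2$. For even $n$, (\ref{eq:ex}) also gives
$\nu_m\geq|c_m|^2/\|X(c)e_m\|^2\sim\varepsilon$, so $\nu_m>\delta$. Finally $\ell\geq n/4$, so
$\ell/(2\beta)\geq n/(512\,\delta^d)$.
\end{proof}

\section{Conclusions}

In exact arithmetic, and provided no pole or shift is an eigenvalue, structured pole swapping with
one-sided non-Blaschke shifts reduces the central block to the smallest possible order. When an
anti-triangular form exists and the shifts are bounded away from the circle, the time to a central
splitting is bounded independently of the pencil, and the order of that bound is attained. A spectral
gap makes the time logarithmic in the tolerance. We do not know whether the term of order $n^2$ in
Theorem~\ref{thm:main}(c) is needed, and the effect of rounding errors on these bounds remains to be
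studied.

\end{document}
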